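\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newenvironment{pf}{{\bf Proof:}}{\hfill$\square$\par}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\corank}{corank}

\begin{document}

\title{Zero-Norm Distance to Controllability versus Dedicated Inputs: Exact Worst Case, Examples, and Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zero-norm distance to controllability (ZNDC) of a linear system $(A,B)$ is the fewest entries of $[A,B]$ whose perturbation yields controllability. Zhang, Xia, Zhan and Sun showed that, with $n$ states, it lies between $\ell$ and $n-\rank B$, where $\ell$ is the fewest dedicated inputs whose addition yields controllability. In this paper, we determine how far these bounds can be tightened. We find the exact maximum of the unconstrained ZNDC for every choice of $n$, $\ell$, $\rank B$ and the number of inputs. It follows that, for $B\ne0$, the ZNDC is at most $n\ell/(\ell+\rank B)$, so the known upper bound is attained only when it equals the lower one. Explicit examples attain the maximum in all cases. They include single-input systems with $\ell=1$ that need $\lfloor (n-1)/2\rfloor$ perturbed entries. We then give two extensions. The first is a sharp sparse form of Heymann's lemma: a controllable system with $q\ge2$ independent inputs and $n\ge q+2$ states can be made controllable from any one of its inputs by $n-\lceil n/q\rceil$ feedback gains. The second is that $O(n^{3/2})$ entries suffice within any prescribed set of perturbable entries that permits controllability.
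\end{abstract}

\begin{IEEEkeywords}
Network controllability, sparse perturbations, dedicated inputs, extremal examples, Heymann's lemma
\end{IEEEkeywords}

\section{Introduction}

Controllability of large networks has been studied intensively in recent years \cite{liu,pasq}. A basic design question is how little must be changed to make a given network controllable. One may attach new actuators, or one may modify links and keep the number of inputs fixed.

The first option leads to the minimal controllability problem. Olshevsky \cite{olsh} proved that the fewest actuated states can be approximated within a logarithmic factor, and that this order is best possible unless $\mathrm{P}=\mathrm{NP}$. Later work treated actuator failures \cite{peq} and input matrices with a fixed number of columns \cite{zz-input}; see \cite{survey} for a recent survey. The second option was first studied for structured systems, where the fewest added links can be found in polynomial time \cite{zz17,chen}. In that setting the two options have the same cost (see \cite{zz17} and \cite[Remark 2]{source}).

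For numerically specified systems, Zhang, Xia, Zhan and Sun \cite{source} introduced the cost of the second option as the zero-norm distance to controllability (ZNDC), denoted by $r_c$. They proved that it is NP-hard to compute and that
\begin{equation}\label{old}
\ell\le r_c\le n-\rank B,
\end{equation}
where $\ell$ is the cost of the first option \cite[Theorems 2 and 3]{source}. They gave a family in which the three terms coincide, and a six-state system with $\ell=2$ and $r_c=3$. These results do not tell how large $r_c$ can be for a given $\ell$, or when the lower bound must be exact. To our knowledge, neither question has been answered since.

This paper answers both. Its contributions are as follows.
\begin{itemize}
\item Bounds: We find the exact maximum of the unconstrained ZNDC in terms of $n$, $\ell$, $\rank B$ and the number of inputs. For $B\neq0$ it gives $r_c\le n\ell/(\ell+\rank B)$.
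\item Examples: We construct systems attaining the maximum for all values of these parameters. Hence no bound in terms of them can be better. In particular, the lower bound in (\ref{old}) can be off by a factor of $\lfloor (n-1)/2\rfloor$.
\item Extensions: We find the worst-case number of feedback gains needed to reduce $q$ independent inputs to $m$ of them, for $n>q+m$. We also prove an $O(n^{3/2})$ bound when only prescribed entries may be perturbed, a case that (\ref{old}) does not cover. We do not claim that this last bound is sharp.
\end{itemize}

Section \ref{sec-problem} states the problem, and Section \ref{sec-pre} develops the tools. Section \ref{sec-bound} proves the upper bound, and Section \ref{sec-ex} gives the matching examples. The extensions are in Section \ref{sec-ext}, followed by conclusions.

Notations: Let $[n]=\{1,\dots,n\}$, let $e_i$ be the $i$th unit vector, and let $\|\cdot\|_0$ count nonzero entries. For a matrix $M$, $M_{I,J}$ is the submatrix with rows $I$ and columns $J$, and $M_{-T}$ is $M$ with the columns in $T$ deleted. The number of rows minus the rank is $\corank M$. Sums over $\lambda$ range over $\mathbb C$.

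\section{Problem Formulation}\label{sec-problem}

Consider the system
\[
\dot x(t)=Ax(t)+Bu(t),
\]
where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $m\ge1$. Its ZNDC is
\begin{align*}
r_c=\min\{&\|[\Delta A,\Delta B]\|_0:\\
&(A+\Delta A,B+\Delta B)\text{ is controllable}\},
\end{align*}
with real perturbations. The fewest additional dedicated inputs is
\[
\ell=\min\{|J|:(A,[B,I_n(:,J)])\text{ is controllable}\}.
\]
Write $b=\rank B$ and $k=n-\ell$. We call $(n,m,b,\ell)$ the \emph{type} of an uncontrollable pair $(A,B)$.

The types that occur are those with $0\le b\le m$ and $1\le\ell\le n-b$. Indeed, for $b\ge1$ one can adjoin $\ell$ states $\dot h_i=0$ to a controllable system with $k$ states and input rank $b$. For $b=0$ one can take a nilpotent Jordan matrix with $\ell$ blocks. Our problem is to find
\begin{equation}\tag{$\mathcal P$}
r^*=\max\{r_c(A,B):(A,B)\text{ has type }(n,m,b,\ell)\}.
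\end{equation}

The answer involves the following function of integers $t\ge0$ and $0\le p<c$:
\[
\varphi_p(t,c)=\sum_{i=0}^{c-p-1}\Big\lfloor\frac{t+i}{c}\Big\rfloor .
\]
It is the amount left when $t$ is split into $c$ parts as equally as possible and the $p$ largest parts are discarded. Thus
\begin{equation}\label{phi}
\varphi_p(t,c)\le \frac{t(c-p)}{c},\qquad \varphi_p(t,c)=0\iff t\le p.
\end{equation}

\section{Feasible Patterns of a Polynomial Matrix}\label{sec-pre}

In this section, $M(s)=[P(s),Q(s)]$ is a real polynomial matrix, where $P$ is $r\times r$ with $\det P\not\equiv0$, and $Q$ has $m\ge1$ columns. The main case is $M=[sI-A,B]$. We will use the standard fact that, for a polynomial matrix $X$ of full row rank, $\sum_\lambda\corank X(\lambda)$ is at most the degree of any nonzero maximal minor.

A \emph{pattern} is a set $E\subseteq[r]\times[r+m]$ of positions. With independent indeterminates $\theta_{ij}$, put
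\[
\Theta_E=\sum_{(i,j)\in E}\theta_{ij}e_ie_j^\intercal,\qquad M_E=M+\Theta_E.
\]
Let $D(E)=\sum_\lambda\corank M_E(\lambda)$, with ranks taken over $\mathbb C(\theta)$.

\begin{definition}
A pattern $E$ is \emph{feasible} if, for some real $\theta$, $M_E(\lambda)$ has rank $r$ for all $\lambda\in\mathbb C$. Column $j$ is \emph{live for $E$} if $(M_E)_{-j}$ has rank $r$ over $\mathbb C(s,\theta)$, or equivalently, if some $y\in\ker M_E$ has $y_j\ne0$. A column is \emph{live} if it is live for $\emptyset$, and \emph{dead} otherwise. Row $i$ \emph{feeds} column $j\le r$ if $[P^{-1}]_{ji}\ne0$.
\end{definition}

By the PBH test, $r_c$ is the least size of a feasible pattern of $[sI-A,B]$. The last $m$ columns are always live. A column $j\le r$ is dead exactly when row $j$ of $P^{-1}Q$ vanishes. Enlarging $E$ cannot increase any corank or destroy liveness, since the new indeterminates may be set to zero.

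The first lemma is a variant of the criteria in \cite{cm} and \cite[Theorem 1]{source}. We include a proof in the form needed here.

\begin{lemma}\label{lem-crit}
If $D(E)=0$ and every column containing a position of $E$ is live for $E$, then $E$ is feasible.
\end{lemma}

\begin{pf}
Let $g\in\mathbb R[s,\theta]$ be the greatest common divisor of the maximal minors of $M_E$. For $(i,j)\in E$, some nonzero maximal minor avoids column $j$, so $g$ does not involve $\theta_{ij}$. Hence $g\in\mathbb R[s]$. Since $D(E)=0$, $g$ has no complex root and is constant. By Gauss's lemma, the minors are coprime in $\mathbb R(\theta)[s]$. Some combination of them with coefficients in $\mathbb R[s,\theta]$ is therefore a nonzero polynomial $h(\theta)$. Any real $\theta$ with $h(\theta)\ne0$ proves feasibility.
\end{pf}

\begin{lemma}\label{lem-step}
Let $E$ be a pattern.

(a) Suppose $\xi^\intercal M_E(\lambda)=0$ and $\xi_i\ne0$. There is a nonzero $v\in\ker M_E(\lambda)$ such that every $j$ with $v_j\ne0$ is live for $E$ and satisfies $D(E\cup\{(i,j)\})<D(E)$.

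(b) If $(i,j)\in E$, column $j$ is live for $E$, and row $i$ feeds $j'$, then $j'$ is live for $E$.
\end{lemma}

\begin{pf}
(a) Since $m\ge1$, there is a nonzero $y\in\ker M_E$ with entries in $\mathbb C(\theta)[s]$. After dividing by a power of $s-\lambda$, we may assume that $v=y(\lambda)\ne0$. If $v_j\ne0$, then $j$ is live for $E$. Moreover, $e_i$ lies outside the column space of $M_E(\lambda)$, and $e_j^\intercal$ lies outside its row space. Adding an indeterminate at $(i,j)$ therefore raises the rank at $\lambda$.

(b) Let $E'=E\setminus\{(i,j)\}$. We may assume that $j'$ is not live for $E'$. Since $(M_E)_{-j}=(M_{E'})_{-j}$, there is $y\in\ker M_{E'}$ with $y_j\ne0$, and necessarily $y_{j'}=0$. Let $w$ solve $M_{E'}w=e_i$ with its last $m$ entries zero. Then $w_{j'}\neq0$, as is seen at $\theta=0$. The vector
\[
(1+\theta_{ij}w_j)\,y-\theta_{ij}y_j\,w
\]
lies in $\ker M_E$, and its entry $j'$ is nonzero.
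\end{pf}

Applying Lemma \ref{lem-step}(a) repeatedly from $E=\emptyset$, and then Lemma \ref{lem-crit}, gives for $M=[sI-A,B]$
\begin{equation}\label{simple}
r_c\le D(\emptyset)\le n-\dim\mathcal R,
\end{equation}
where $\mathcal R$ is the reachable subspace. The second inequality holds because the left kernels of $M(\lambda)$ for distinct $\lambda$ are independent and annihilate $\mathcal R$.

For the rest of this section, fix a set $J$ of $\ell\ge1$ rows. Let $N$ consist of the other rows of $M$, and assume that $N(\lambda)$ has full row rank for every $\lambda\in\mathbb C$. For a set $T$ of columns, define
\[
f(T)=\sum\nolimits_\lambda\corank N_{-T}(\lambda).
\]
This is finite exactly when $N_{-T}$ has full row rank over $\mathbb C(s)$, and it is nondecreasing in $T$. The next lemma turns a set with small $f(T)$ into a small feasible pattern.

\begin{lemma}\label{lem-cycle}
Suppose $f(T)<\infty$.

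(a) The dead columns of $T$ can be matched to distinct rows of $J$ that feed them. In particular, there are at most $\ell$ of them.

(b) If $|T|=\ell$, there is a feasible pattern within the rows $J$ of size at most $\ell+\max\{f(T),1\}$. If $T$ contains a live column, size $\ell+f(T)$ suffices.

(c) The pattern in (b) can be chosen to avoid any given set $K$ of columns, disjoint from $T$, that are constant and linearly independent in $N$.
\end{lemma}

\begin{pf}
(a) Since $N_{-T}$ has full row rank, the projection of $\ker N$ onto the coordinates $T$ is surjective. The space $\ker N$ is spanned by $\ker M$ and the vectors $(P^{-1}e_i,0)$, $i\in J$. The set $T_d$ of dead coordinates in $T$ vanishes on $\ker M$. Hence $[P^{-1}]_{T_d,J}$ has full row rank. A nonzero term of a nonzero maximal minor gives the matching.

(b) Extend the matching to a bijection. That is, write $J=\{i_1,\dots,i_\ell\}$ and $T=\{j_1,\dots,j_\ell\}$ so that each $j_t$ is live or is fed by $i_t$. With indices modulo $\ell$, let
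\[
E_0=\{(i_{t+1},j_t):t\in[\ell]\}.
\]
By Lemma \ref{lem-step}(b), the following holds for every $E\supseteq E_0$.

($*$) If some position of $E$ has its row in $J$ and its column live for $E$, then all of $T$ is live for $E$.

Indeed, if that row is $i_t$, then $j_t$ is live for $E$, and then so are $j_{t+1},j_{t+2},\dots$ in turn.

Next, take a largest nonzero minor of $N_{-T}(\lambda)$, with the empty minor equal to $1$. Border it in $M_{E_0}(\lambda)$ by the rows $J$ and the columns $T$. The coefficient of $\prod_{e\in E_0}\theta_e$ in the bordered minor is the original minor, up to sign. Thus $\corank M_{E_0}(\lambda)\le\corank N_{-T}(\lambda)$, and $D(E_0)\le f(T)$.

For a pattern $E$ within the rows $J$, every nonzero left null vector of $M_E(\lambda)$ has a nonzero entry in $J$, because $N(\lambda)$ has full row rank. By Lemma \ref{lem-step}(a), we can therefore reach $D(E)=0$ by adding at most $f(T)$ positions to $E_0$. Each has its row in $J$ and its column live for the current pattern.

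If a position was added, or if $T$ contains a live column, then ($*$) and Lemma \ref{lem-crit} show that $E$ is feasible. Otherwise, add one position with its row in $J$ and a live column, and apply the same argument.

(c) A nonzero vector in $\ker N$ or $\ker N(\lambda)$ has a nonzero entry outside $K$. So every added column can be chosen outside $K$.
\end{pf}

Finally, suitable sets $T$ can be found by restoring deleted columns one at a time.

\begin{lemma}\label{lem-restore}
Let $R$ and $T_0$ be disjoint sets of columns with $f(R)=0$, $|T_0|=c$ and $f(R\cup T_0)\le t$. For each $0\le p<c$, there is $T_p\subseteq T_0$ with $|T_p|=c-p$ and
\[
f(R\cup T_p)\le\varphi_p(t,c).
\]
\end{lemma}

\begin{pf}
The case $p=0$ is the hypothesis. Suppose $T_p$ has been found, and put $z=f(R\cup T_p)$. The matrix $N_{-R}(\lambda)$ has full row rank for each $\lambda$. Hence at least $\corank N_{-(R\cup T_p)}(\lambda)$ columns of $T_p$ lie outside the column space of $N_{-(R\cup T_p)}(\lambda)$. Restoring any one of them lowers the corank at $\lambda$.

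Summing over $\lambda$ and averaging over $T_p$, we find a column whose removal from $T_p$ lowers $f$ to at most $z-\lceil z/(c-p)\rceil$. This expression is nondecreasing in the integer $z$. At $z=\varphi_p(t,c)$ it discards the largest of $c-p$ nearly equal parts, and so equals $\varphi_{p+1}(t,c)$.
\end{pf}

\section{The Exact Worst-Case Bound}\label{sec-bound}

We can now solve ($\mathcal P$). Recall that $k=n-\ell$.

\begin{theorem}\label{main}
For every type $(n,m,b,\ell)$, we have $r^*=\ell+\gamma$. Here $\gamma=1$ if $b=m$ and $k=2m+1$. In all other cases,
\begin{equation}\label{gamma}
\gamma=\max_{m<c\le\min\{k,\ \ell+b\}}\varphi_m(k-c,c),
\end{equation}
where $c$ is an integer and an empty maximum is $0$.
\end{theorem}

\begin{pf}
We first prove that $r_c\le\ell+\gamma$. Let $J$ attain the minimum defining $\ell$, let $M=[sI-A,B]$, and let $N$ consist of the $k$ rows outside $J$. By the PBH test, $N(\lambda)$ has full row rank for all $\lambda$.

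The columns of $N$ indexed by $J$ are constant, and so are its $m$ input columns. Let $c$ be the rank of these $\ell+m$ columns, so that $c\le\min\{k,\ell+b\}$. Choose a basis $K$ among them, and let $R$ consist of the other $\ell+m-c$. Then $f(R)=0$. If $b<m$, the input columns are dependent, so $R$ contains one of them, which is live.

{\bf Case I:} $c\le m$. Then $|R|\ge\ell$. If $R$ contains a live column, choose $T\subseteq R$ of size $\ell$ containing it. Lemma \ref{lem-cycle}(b) gives $r_c\le\ell$.

Otherwise $R$ contains no input column, so $R=J$ and all columns in $J$ are dead. The states in $J$ then vanish on every trajectory from the origin. The other $k$ states obey the subsystem whose PBH matrix is $N_{-J}$. This subsystem is controllable, because $f(J)=0$. Thus $\dim\mathcal R=k$, and (\ref{simple}) gives $r_c\le\ell$.

{\bf Case II:} $c>m$. The matrix $N_{-R}$ has $k+c$ columns and rank $k$. Extend $K$ to a column basis of it over $\mathbb C(s)$, and let $T_0$ be the remaining $c$ columns. The determinant of this basis has $c$ constant columns, so its degree is at most $k-c$. Hence
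\[
f(R\cup T_0)\le k-c.
\]
Lemma \ref{lem-restore} with $p=m$ gives a set $T=R\cup T_m$ with $|T|=\ell$ and $f(T)\le\varphi_m(k-c,c)$. This is at most $\gamma$; in the exceptional case $k=2m+1$, it is zero by (\ref{phi}). If $\gamma\ge1$ or $b<m$, Lemma \ref{lem-cycle}(b) now gives $r_c\le\ell+\gamma$.

It remains to treat $\gamma=0$ and $b=m$. Then $k\le2m$. Indeed, $k=2m+1$ gives $\gamma=1$ by definition, and for $k\ge2m+2$ the term of (\ref{gamma}) with index $m+1$ is positive. So $k-c\le m-1$. Lemma \ref{lem-restore} with $p=m-1$ gives a set of $\ell+1$ columns on which $f$ vanishes. By Lemma \ref{lem-cycle}(a), one of them is live. Choosing $\ell$ of these columns, including a live one, we obtain $r_c\le\ell$ from Lemma \ref{lem-cycle}(b).

For the reverse inequality, (\ref{old}) gives $r^*\ge\ell$, which settles $\gamma=0$. Examples \ref{ex-main} and \ref{ex-exc} in the next section attain $\ell+\gamma$ whenever $\gamma>0$.
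\end{pf}

\section{Extremal Examples and Consequences}\label{sec-ex}

The first family extends the mechanism of the six-state system in \cite[Example 2]{source}. A few hubs drive many repeated modes, so a few dedicated inputs suffice. However, each repeated eigenvalue forces perturbations in its own set of columns.

\begin{example}\label{ex-main}
Fix $c$ with $m<c\le\min\{k,\ell+b\}$, and put $a=c-b$, so that $1\le a\le\ell$. Let $k_i=\lfloor(k+i-1)/c\rfloor$ for $i\in[c]$. These numbers are positive and nondecreasing, and they sum to $k$. Take states $h_1,\dots,h_\ell$ and $x_{ij}$, for $i\in[c]$ and $j\in[k_i]$, with
\begin{align*}
\dot h_i&=0, &\dot x_{ij}&=jx_{ij}+h_i &&(i\le a),\\
\dot h_i&=h_i, &\dot x_{ij}&=jx_{ij}+u_{i-a} &&(i>a).
\end{align*}
The inputs $u_{b+1},\dots,u_m$ are unused, and $\rank B=b$. Each $h_i$ is autonomous and needs its own dedicated input. With these inputs, the system is a direct sum of controllable single-input systems. Its type is therefore $(n,m,b,\ell)$.

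For $j\ge2$, let $Z_j$ be the set of columns $x_{ij}$ with $k_i\ge j$. Let $Z_1$ consist of all columns $x_{i1}$, the columns $h_i$ with $i>a$, and the unused inputs. Then
\[
|Z_1|=c+(\ell-a)+(m-b)=\ell+m.
\]
The sets $Z_j$ are disjoint, and the columns in $Z_j$ vanish in $[jI-A,B]$. An $n\times(n+m)$ matrix of rank $n$ has at most $m$ zero columns. So at least $|Z_j|-m$ columns of $Z_j$ must be perturbed, and
\begin{align*}
r_c&\ge\ell+\sum_{j\ge2}\max\{|Z_j|-m,0\}\\
&=\ell+\sum_{i=1}^{c-m}(k_i-1)=\ell+\varphi_m(k-c,c).
\end{align*}
Maximizing over $c$ attains (\ref{gamma}).
\end{example}

\begin{example}\label{ex-exc}
Let $b=m$ and $k=2m+1$, and consider
\begin{gather*}
\dot h_i=0\quad(i\in[\ell]),\qquad \dot x=x+h_1,\\
\dot y_j=u_j,\qquad \dot z_j=z_j+u_j\quad(j\in[m]).
\end{gather*}
As above, its type is $(n,m,m,\ell)$. Suppose that $\ell$ perturbed entries make it controllable. Then each row $h_i$ contains exactly one of them, and no other row contains any. Start at $h_1$, and repeatedly pass from the current $h_i$ to the variable that its perturbed entry multiplies.

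If this walk repeats a state or reaches $x$, the visited states and $x$ form an autonomous subsystem, which is impossible. Otherwise it reaches some $u_j$, $y_j$ or $z_j$ after visiting $t\ge1$ of the states $h_i$. These $t$ states, together with $x,y_j,z_j$, are driven by $u_j$ alone. In the three cases, their $t+3$ strictly proper transfer functions have the common denominator
\[
s^t(s-1),\qquad s^{t+1}(s-1),\qquad s^t(s-1)^2,
\]
respectively. Each has degree at most $t+2$, so the transfer functions are linearly dependent over $\mathbb R$. This again contradicts controllability. Hence $r_c\ge\ell+1$.
\end{example}

This completes the proof of Theorem \ref{main}. The following corollary compares it with (\ref{old}).

\begin{corollary}\label{cor}
Consider systems of type $(n,m,b,\ell)$.

(i) If $b\ge1$, then $r_c\le n\ell/(\ell+b)$, and $r_c=n-b$ holds if and only if $\ell=n-b$. For fixed $\ell$ and fixed $b=m$, $r^*=n\ell/(\ell+b)-O(1)$ as $n\to\infty$.

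(ii) We have $r^*\le\ell+\lceil(\sqrt k-\sqrt m)^2\rceil$. Equality holds if $k=mt^2$ for an integer $t\ge2$ with $mt\le\ell+b$.

(iii) All systems of the type satisfy $r_c=\ell$ if and only if $\ell+b\le m$, or $k\le2m$, or $k=2m+1$ and $b<m$.
\end{corollary}

\begin{pf}
(i) By (\ref{phi}), each term of (\ref{gamma}) is at most
\[
(k-c)\frac{c-m}{c}\le(k-b)\frac{\ell}{\ell+b}=\frac{n\ell}{\ell+b}-\ell.
\]
In the exceptional case the right side is $(m+1)\ell/(\ell+m)\ge1$. This proves the bound. It is strictly less than $n-b$ when $\ell+b<n$, while (\ref{old}) gives equality when $\ell+b=n$. The asymptotic statement follows by taking $c=\ell+b$.

(ii) We have $(k-c)(c-m)/c=k+m-c-km/c\le(\sqrt k-\sqrt m)^2$. The ceiling covers the exceptional case. For equality, take $c=mt$.

(iii) By (\ref{phi}), a term of (\ref{gamma}) is positive exactly when $k\ge c+m+1$. Such a term exists exactly when $\ell+b>m$ and $k\ge2m+2$. Adding the exceptional case gives the claim.
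\end{pf}

\begin{remark}
For one nonzero input and $k\ge4$, Theorem \ref{main} reads
\[
r^*=n+1-\min_{2\le c\le\min\{k,\ \ell+1\}}\big(c+\lceil k/c\rceil\big).
\]
For $\ell=1$ and $n\ge5$ this is $\lfloor(n-1)/2\rfloor$. For $(n,\ell)=(6,2)$ it is $3$, so the example in \cite{source} is extremal for its type. By Corollary \ref{cor}(iii), the smallest systems with $r_c>\ell$ have four states.
\end{remark}

\section{Extensions}\label{sec-ext}

\subsection{Sparse Feedback}

Heymann's lemma \cite{heymann,hautus} states that state feedback can make a controllable system controllable from any one nonzero input. The tools of Section \ref{sec-pre} determine how many gains this requires.

\begin{theorem}\label{thm-hey}
Let $(A,[B,B'])$ be controllable, where $[B,B']\in\mathbb R^{n\times q}$ has full column rank and $B$ has $m$ columns. Assume $1\le m<q$ and $n>q+m$. Then $(A+B'F,B)$ is controllable for some real $F$ with
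\[
\|F\|_0\le\varphi_m(n,q).
\]
For all such $n,q,m$, some system requires this many gains. For $m=1$, the bound is $n-\lceil n/q\rceil$.
\end{theorem}

\begin{pf}
Apply Section \ref{sec-pre} to
\[
M=\begin{bmatrix}sI-A&-B'&B\\0&I&0\end{bmatrix},
\]
with $J$ the last $q-m$ rows. Extend the set $K$ of the $q$ constant columns of $N=[sI-A,-B',B]$ to a column basis. The remaining set $T_0$ consists of $q$ state columns, and $f(T_0)\le n-q$.

Lemma \ref{lem-restore} with $R=\emptyset$ gives a set $T$ of $q-m$ state columns with $f(T)\le\varphi_m(n-q,q)$. This bound is positive, since $n-q>m$. By Lemma \ref{lem-cycle}(b) and (c), there is a feasible pattern in the lower left block of size at most
\[
q-m+\varphi_m(n-q,q)=\varphi_m(n,q).
\]
Write the perturbed block as $-F$. Taking the Schur complement of the identity block shows that $[\lambda I-A-B'F,B]$ has rank $n$ for all $\lambda$.

For sharpness, split the states into $q$ groups as equally as possible. Let $A$ be $\mathrm{diag}(1,2,\dots)$ on each group, and let the columns of $[B,B']$ be the indicator vectors of the groups. This pair is controllable. Let $Z_j$ be the set of states with diagonal entry $j$. A column of $jI-A-B'F$ in $Z_j$ vanishes unless the same column of $F$ is nonzero. As in Example \ref{ex-main},
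\[
\|F\|_0\ge\sum\nolimits_j\max\{|Z_j|-m,0\}=\varphi_m(n,q).
\]
\end{pf}

\subsection{Prescribed Perturbable Entries}

It is observed in \cite{source} that, by (\ref{old}), a vanishing fraction of all entries suffices. The greedy algorithm there also allows a prescribed set of perturbable entries, to which (\ref{old}) does not apply. We show that the fraction still vanishes.

We use the rank formula for mixed matrices \cite[Section 4.2]{murota}. If $X$ is a constant matrix and $E$ is a pattern, there are a row set $I$ and a column set $O$ with $E\cap(I\times O)=\emptyset$ and
\begin{equation}\label{mixed}
\rank(X+\Theta_E)=\rank X_{I,O}+|\bar I|+|\bar O|,
\end{equation}
where bars denote complements.

\begin{theorem}\label{thm-pre}
Let $n\ge2$. If $(A,B)$ can be made controllable by independently perturbing entries in a prescribed set, then fewer than $3n\lceil\sqrt{2n}\,\rceil$ of these entries suffice.
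\end{theorem}

\begin{pf}
Let $M=[sI-A,B]$, and let $E$ be an inclusion-minimal feasible subset of the prescribed set. Then $D(E)=0$. All columns are live for $E$, since no state of a controllable system has zero transfer function. Also, $E$ meets at most $n$ input columns, since at most $n$ columns span the range of the perturbed input matrix.

{\bf Step 1: At most $n$ positions make all columns live.} Start with $E_1=\emptyset$ and the set $L$ of live columns. While some $(i,j)\in E$ has $j\in L$ and $i$ feeding some $j'\notin L$, add $(i,j)$ to $E_1$ and $j'$ to $L$. At the end $|E_1|\le n$, and all of $L$ is live for $E_1$ by Lemma \ref{lem-step}(b).

Let $Z$ be the complement of $L$. The rows $Z$ of $P^{-1}Q$ vanish, and $[P^{-1}\Theta_E]_{Z,L}=0$. So every $y\in\ker M_E$ satisfies $y_Z=-[P^{-1}\Theta_E]_{Z,Z}\,y_Z$. This linear system is nonsingular, as is seen at $\theta=0$, so $y_Z=0$. Since all columns are live for $E$, we get $Z=\emptyset$.

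{\bf Step 2: Each other position defines a cut.} Let $e\in E\setminus E_1$. By minimality and Lemma \ref{lem-crit}, $M_{E\setminus\{e\}}$ loses rank at some $\lambda_e$. By (\ref{mixed}), there are $I,O$, depending on $e$, with
\begin{equation}\label{cut}
\rank M(\lambda_e)_{I,O}+|\bar I|+|\bar O|\le n-1,
\end{equation}
such that $I\times O$ contains no position of $E\setminus\{e\}$. It contains $e$, because $D(E)=0$.

View positions as edges of a bipartite graph on the rows and columns. The \emph{cut of $e$} separates $I\cup\bar O$ from $\bar I\cup O$. It is crossed only by $e$ and by the edges in $\bar I\times\bar O$. Each endpoint of $e$ lies on the same side as all its other neighbors.

{\bf Step 3: Every nonempty $H\subseteq E\setminus E_1$ contains an edge whose cut is crossed by at most $n+1$ edges of $H$.} Let $\Lambda=\{\lambda_e:e\in H\}$. For $\mu\in\Lambda$, choose a monomial with nonzero coefficient in a maximal minor of $M_E(\mu)$. Its positions form a matching $W_\mu$, which contains every $e$ with $\lambda_e=\mu$. Delete the rows and columns of $W_\mu$ from $M$, and call the result $M^\mu$. It has full row rank at $s=\mu$, so
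\begin{equation}\label{degree}
\sum\nolimits_\lambda\corank M^\mu(\lambda)\le n.
\end{equation}

Fix $e\in H$ with its sets $I,O$, and suppose that $\beta$ edges of $W_\mu$ lie in $\bar I\times\bar O$. At most one edge of $W_\mu$ lies in $I\times O$. Hence $W_\mu$ covers at least $|W_\mu|-1+\beta$ vertices of $\bar I\cup\bar O$. These are deleted in $M^\mu$, so (\ref{cut}) gives $\rank M^\mu(\lambda_e)\le n-|W_\mu|-\beta$. That is,
\[
\beta\le\corank M^\mu(\lambda_e).
\]
Summing (\ref{degree}) over $\mu\in\Lambda$ and averaging, we find $e\in H$ with $\sum_{\mu\in\Lambda}\corank M^\mu(\lambda_e)\le n$. The matchings $W_\mu$ cover $H$, so this $e$ has the required property.

{\bf Step 4: Counting.} We follow Mader's induction for highly connected subgraphs \cite{mader}. Put $\tau=\lceil\sqrt{2n}\,\rceil$. We claim that any $v\ge\tau$ vertices span at most $\tau v-(n+1)$ edges of $E\setminus E_1$.

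For $v=\tau$, they span at most $\tau^2/4\le\tau^2-(n+1)$ edges. Let $v>\tau$, and let $H$ be the set of spanned edges. If some vertex has degree at most $\tau$ in $H$, delete it and use induction. Otherwise take the cut from Step 3. By Step 2, each side contains more than $\tau$ of the $v$ vertices. Induction on both sides gives
\[
|H|\le\tau v-2(n+1)+(n+1),
\]
which proves the claim.

Apply the claim to the rows, the state columns, and the input columns met by $E$. These are at most $3n$ vertices, so $|E|\le3n\tau-(n+1)+|E_1|<3n\tau$.
\end{pf}

\section{Conclusions}

We have determined the largest unconstrained ZNDC for every state dimension, number of inputs, input rank and number of required dedicated inputs, and have given systems that attain it. The result shows exactly how far the bounds of \cite{source} can be improved in terms of these quantities. The same tools give a sharp sparse form of Heymann's lemma for $q$ independent inputs reduced to $m$, when $n>q+m$. For prescribed perturbable entries we have proved an $O(n^{3/2})$ bound, but have not determined the best exponent.

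\begin{thebibliography}{99}
\footnotesize
\bibitem{source} Y. Zhang, Y. Xia, Y. Zhan, and Z. Sun, ``Zero-norm distance to controllability of linear systems: Complexity, bounds, and algorithms,'' arXiv:2209.02212, 2022. Journal version: ``Zero-norm distance to controllability of linear dynamic networks.'' Our citations refer to the arXiv version.
\bibitem{liu} Y.-Y. Liu, J.-J. Slotine, and A.-L. Barab\'asi, ``Controllability of complex networks,'' \emph{Nature}, vol. 473, 2011.
\bibitem{pasq} F. Pasqualetti, S. Zampieri, and F. Bullo, ``Controllability metrics, limitations and algorithms for complex networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 1, 2014.
\bibitem{olsh} A. Olshevsky, ``Minimal controllability problems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 1, 2014.
\bibitem{peq} S. Pequito, G. Ramos, S. Kar, A. P. Aguiar, and J. Ramos, ``The robust minimal controllability problem,'' \emph{Automatica}, vol. 82, 2017.
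\bibitem{zz-input} Y. Zhang and T. Zhou, ``Input matrix construction and approximation using a graphic approach,'' arXiv:1806.03475, 2018.
\bibitem{survey} L. Ballotta \emph{et al.}, ``Sparsity in control problems: Recent trends and open challenges,'' arXiv:2610.09787, 2026.
\bibitem{zz17} Y. Zhang and T. Zhou, ``On the edge insertion/deletion and controllability distance of linear structural systems,'' in \emph{Proc. 56th IEEE Conf. Decision and Control}, 2017.
\bibitem{chen} X. Chen, S. Pequito, G. J. Pappas, and V. M. Preciado, ``Minimal edge addition for network controllability,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 6, 2019.
\bibitem{cm} J. P. Corfmat and A. S. Morse, ``Structurally controllable and structurally canonical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 21, 1976.
\bibitem{heymann} M. Heymann, ``Comments on `On pole assignment in multi-input controllable linear systems','' \emph{IEEE Trans. Autom. Control}, vol. 13, 1968.
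\bibitem{hautus} M. L. J. Hautus, ``A simple proof of Heymann's lemma,'' \emph{IEEE Trans. Autom. Control}, vol. 22, 1977.
\bibitem{murota} K. Murota, \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.
\bibitem{mader} W. Mader, ``Existenz $n$-fach zusammenh\"angender Teilgraphen in Graphen gen\"ugend gro{\ss}er Kantendichte,'' \emph{Abh. Math. Sem. Univ. Hamburg}, vol. 37, 1972.
\end{thebibliography}

\end{document}
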